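# A Short Proof of the Convergence Rates of Biased Stochastic Optimization for Sparse Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence rates of Honorio (2012) for *forward-backward splitting* (FBS) with inexact gradients. When the distance to the optimum is measured before the proximal step, one identity between two squares telescopes for every sequence of step sizes, and no cross term has to be estimated. The rates for robust, basic and random FBS follow, with smaller constants. For *biased stochastic* errors, a direct exponential-moment calculation sharpens the original high probability bound for uniform weights. For arbitrary weights that bound is false as printed. We give a counterexample and prove a corrected bound, which preserves the original sample-size guarantees.

## 1. Introduction

The structure of an Ising model can be learned by maximizing an $\ell_1$-regularized likelihood. The problem is convex, but its partition function is NP-hard to compute (Barahona, 1982). Gradients are therefore estimated by sampling (Younes, 1988; Geyer, 1991), and the estimates are usually biased.

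The main result of Honorio (2012) is a convergence guarantee for FBS in this setting. Its deterministic part (Theorems 6–8 there) bounds the optimality gap in terms of a weighted average of the gradient errors. Its stochastic part (Theorem 9 there) bounds that average with high probability. The deterministic part rests on a technical lemma about consecutive steps, deferred to an appendix that is absent from the arXiv version and that we have not consulted.

Several analyses of FBS are available. Duchi & Singer (2009) and Lin et al. (2015) expand the distance from the new iterate to the optimum, and then estimate the cross terms between subgradients of the loss and of the regularizer. Duchi et al. (2010) and Siegel & Xu (2019) obtain better constants through Bregman divergences. They use the same step size in both halves of an iteration, and must realign values of the regularizer taken at different iterates. For inexact proximal gradient methods, Schmidt et al. (2011) and Atchadé et al. (2017) tie the step size to a Lipschitz constant of the gradient, which is not assumed here.

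The closest argument is that of Yurtsever et al. (2021) for the three-operator splitting of Davis & Yin (2017). Their eq. (9) telescopes the distances of the points that enter the proximal step. For a constant step size and zero errors, our one-step inequality is essentially a special case of theirs. The same points underlie normal-map methods (Qiu et al., 2023), so we claim no novelty for this potential.

For deterministic errors, our contribution starts from the fact that Honorio's iteration uses the *next* step size in its proximal step. This makes the potential telescope exactly for varying steps, with loss and regularizer evaluated at the same iterate. Cross-term estimates and realignment both disappear, and the robust rate is immediate. The basic and random rates follow from the tails of the same sum.

For stochastic errors, we use the classical martingale method of Freedman (1975), with Bernstein's inequality in the form of Birgé & Massart (1998), and we prove it in full. Our contribution there is to correct the dependence on the weights.

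## 2. The Motivating Problem

In this section, we recall the learning problem and the few properties of it that the analysis uses.

### 2.1. Problem Setup

An Ising model on $\mathbf x\in\{-1,+1\}^N$ has the form

$$p_\theta(\mathbf x)=e^{\mathbf x^{\mathsf T}\mathbf W\mathbf x+\mathbf b^{\mathsf T}\mathbf x}/\mathcal Z(\theta),$$

where $\mathbf W$ is symmetric with zero diagonal. We regard $\theta=(\mathbf W,\mathbf b)$ as a vector in $\mathbb R^M$ with $M=N^2$, and write $\|\cdot\|$ for the Euclidean norm. The goal is to minimize

$$F(\theta)=\mathcal L(\theta)+\mathcal R(\theta),$$

where $\mathcal L$ is the average negative log-likelihood and $\mathcal R(\theta)=\rho\|\mathbf W\|_1$. Both functions are convex.

### 2.2. Bounds

Each coordinate of $\nabla\log\mathcal Z$ is the mean of a $\pm1$ variable, and so lies in $[-1,1]$. The gradient of $\mathcal L$ is this vector minus its empirical counterpart. Hence $\mathcal L$ and $\mathcal R$ are Lipschitz continuous.

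**Assumption 1.** *Every coordinate of every estimate of $\nabla\log\mathcal Z$ lies in $[-1,1]$. In particular, the estimation error satisfies $\|\xi\|\le2\sqrt M$.*

### 2.3. Approximating the Gradient

At iteration $k$, a sampler draws a prescribed number $S_k$ of samples and makes an error $\xi_k$. Let $\mathbb E_k$ and $\operatorname{Var}_k$ denote mean and variance conditional on everything that precedes this draw.

**Definition 2.** *The samplers have bias and variance constants $B,V\ge0$ if, for every $k$,*

$$\mathbb E_k\|\xi_k\|\le B/S_k,\qquad \operatorname{Var}_k\|\xi_k\|\le V/S_k. \tag{1}$$

This is the sampler condition of Honorio (2012), applied at the queried points. The $\mathcal O(S^{-2})$ remainders in that definition are absorbed into $B$ and $V$, since Theorem 9 there omits them too. We treat eq. (1) as a hypothesis and do not assert it for any particular sampler.

## 3. Biased Stochastic Optimization

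In this section, we prove the convergence rates for any problem and run of the algorithm such that:

- $\mathcal L$ and $\mathcal R$ are convex, $\mathcal L$ is differentiable, and $F$ has a minimizer $\theta^*$;
- the visited points satisfy $\|\theta_k-\theta^*\|\le D$;
- the gradients of $\mathcal L$, their estimates, and the subgradients of $\mathcal R$ have norm at most $G$;
- the regularizer is non-negative and $\mathcal R(0)=0$.

These are the hypotheses of Honorio (2012). Convexity and non-negativity hold in the motivating problem but are left implicit in the original list. Section 4 shows that the original robust rate fails without non-negativity.

### 3.1. Algorithm

Fix $\beta>0$ and $0<r<1$, and let $\eta_k=\beta/(Gk^r)$. Starting from $\theta_1=0$, FBS computes

$$
\begin{aligned}
\text{i. }\ & h_k=\nabla\mathcal L(\theta_k)+\xi_k,\\
\text{ii. }\ & \theta_{k+1}=\arg\min_\theta\Big(\tfrac12\|\theta-(\theta_k-\eta_kh_k)\|^2+\eta_{k+1}\mathcal R(\theta)\Big).
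\end{aligned}\tag{2}
$$

Sums without limits run from $1$ to $K$. Given weights $\gamma_k\ge0$ that sum to one, we write

$$\Delta_k=F(\theta_k)-F(\theta^*),\qquad H_{r,K}=\sum_k k^{-r},\qquad A_{\gamma,\xi}=\sum_k\gamma_k\|\xi_k\|.$$

### 3.2. Convergence Rates for Deterministic Errors

Here the errors are arbitrary. The next lemma is the only place where the update rule is used.

**Lemma 3.** *Let $u_k=\Delta_k-D\|\xi_k\|-\eta_kG^2/2$ and $T_j=\sum_{k=j}^K\eta_ku_k$. Then*

$$T_1\le D^2/2,\qquad T_j\le D^2/2+\eta_jGD\quad(2\le j\le K). \tag{3}$$

*Proof.* Put $x_k=\theta_k-\theta^*$. The optimality condition in eq. (2) gives $s_{k+1}\in\partial\mathcal R(\theta_{k+1})$ with

$$x_k-\eta_kh_k=x_{k+1}+\eta_{k+1}s_{k+1}. \tag{4}$$

Since $\theta_1=0$ minimizes $\mathcal R$, we may take $s_1=0\in\partial\mathcal R(\theta_1)$. The vector $s_k+h_k-\xi_k$ is a subgradient of $F$ at $\theta_k$, and $\|x_k\|\le D$. Therefore

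$$
\begin{aligned}
2\eta_k(\Delta_k-D\|\xi_k\|)&\le2\eta_k\langle s_k+h_k,x_k\rangle\\
&=\|x_k+\eta_ks_k\|^2-\|x_k-\eta_kh_k\|^2+\eta_k^2\|h_k\|^2-\eta_k^2\|s_k\|^2 .
\end{aligned}
$$

By eq. (4), the first two squares telescope. Sum from $j$ to $K$, use $\|h_k\|\le G$, and discard non-positive terms:

$$2T_j\le\|x_j+\eta_js_j\|^2-\eta_j^2\|s_j\|^2=\|x_j\|^2+2\eta_j\langle s_j,x_j\rangle .$$

Both claims follow, because $s_1=0$ and $\|s_j\|\le G$. □

First, we consider robust FBS, which weights the visited points by their step sizes (Nemirovski et al., 2009).

**Theorem 4.** *For $\gamma_k=k^{-r}/H_{r,K}$ and $\bar\theta=\sum_k\gamma_k\theta_k$,*

$$F(\bar\theta)-F(\theta^*)\le\sum_k\gamma_k\Delta_k\le\frac{D^2G}{2\beta H_{r,K}}+DA_{\gamma,\xi}+\frac{\beta GH_{2r,K}}{2H_{r,K}}. \tag{5}$$

*Proof.* The first inequality is Jensen's. The second is $T_1\le D^2/2$ divided by $\sum_k\eta_k=\beta H_{r,K}/G$. □

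Second, we consider basic FBS, which returns the plain average. We sum by parts, as is standard in online learning (Zinkevich, 2003). Eq. (3) alone would leave an extra term $rGD(\log K)/K$. We remove it by bounding the shortest tails trivially.

**Theorem 5.** *For $\gamma_k=1/K$ and $\bar\theta=\frac1K\sum_k\theta_k$,*

$$F(\bar\theta)-F(\theta^*)\le\frac1K\sum_k\Delta_k\le\frac{D^2G(K+1)^r}{2\beta K}+DA_{\gamma,\xi}+\Big(\frac12+7r\Big)\frac{\beta GH_{r,K}}{K}. \tag{6}$$

*Proof.* The first inequality is again Jensen's. Let $c_1=1/\eta_1$ and $c_j=1/\eta_j-1/\eta_{j-1}>0$ for $j\ge2$. Then $\sum_ku_k=\sum_jc_jT_j$, and for $j\ge2$,

$$c_j\eta_j=1-\Big(\frac{j-1}{j}\Big)^r\le r\log\frac{j}{j-1}\le\frac r{j-1}.$$

Put $m=\lfloor\sqrt K\rfloor$ and $n=K+1-m$, so that $m(m-1)\le n$. For $j\le n$, use eq. (3). For $j>n$, use $u_k\le\Delta_k\le2GD$, which gives $T_j\le2GD(K+1-j)\eta_j$. Thus

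$$\sum_ku_k\le\frac{D^2}{2\eta_n}+rGD\log n+rGD\,\frac{m(m-1)}{n}\le\frac{D^2}{2\eta_n}+rGD(1+\log K).$$

The inequality $\log t\le t/e$ at $t=(eK)^{1/4}$ gives $1+\log K\le2K^{1/4}$. This is at most $\sqrt{7m}$, since $K\le3m^2$. Let $P=(K+1)\eta_{K+1}$. By the arithmetic-geometric mean inequality,

$$\sum_ku_k\le\frac{D^2}2\Big(\frac1{\eta_n}+\frac{rm}P\Big)+\frac72\,rG^2P\le\frac{D^2}{2\eta_{K+1}}+7rG^2\sum_k\eta_k .$$

The last step uses the concavity bound $n^r+rm(K+1)^{r-1}\le(K+1)^r$, together with $P\le2K\eta_K\le2\sum_k\eta_k$. Substitute the definition of $u_k$ and divide by $K$. □

Finally, we consider random FBS, which returns one of the visited points.

**Theorem 6.** *Let $0<\varepsilon<1$ and let $k$ be uniform on $\{1,\dots,K\}$. With probability at least $1-\varepsilon$, the gap $\Delta_k$ is at most $1/\varepsilon$ times the right-hand side of eq. (6).*

*Proof.* The gap is non-negative, and eq. (6) bounds its mean. Apply Markov's inequality. □

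Table 1 shows that these three results imply Theorems 6, 7 and 8 of Honorio (2012), for every $K$, $\beta$ and $r$. For its last entry, note that $2^{2+r}-(\frac12+7r)$ decreases on $[0,1]$ and equals $\frac12$ at $r=1$.

*Table 1.* Coefficients of the second and third terms in eqs. (5) and (6). The first terms are unchanged.

| Method | Error term, original | Error term, here | Step-size term, original | Step-size term, here |
|---|---|---|---|---|
| Robust | $2$ | $1$ | $4$ | $\frac12$ |
| Basic and random | $2^{1+r}$ | $1$ | $2^{2+r}$ | $\frac12+7r$ |

### 3.3. Bounding the Error Term for Biased Stochastic Errors

The preceding bounds hold for each realization of the errors, so it remains to control $A_{\gamma,\xi}$. The original proof sketch conditions on all the iterates. However, $\theta_{k+1}$ carries information about $\xi_k$, so the sampler's moment bounds need not survive that conditioning. We condition only on the past.

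**Theorem 7.** *Suppose that Assumption 1 and eq. (1) hold. Fix weights $\gamma_k\ge0$ that sum to one, and let $\gamma_{\max}=\max_k\gamma_k$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$A_{\gamma,\xi}\le\lambda_1+\frac{2\sqrt M\,\gamma_{\max}}3\log\frac1\delta+\sqrt{2\lambda_2\log\frac1\delta}, \tag{7}$$

*where $\lambda_1=\min(2\sqrt M,B\sum_k\gamma_k/S_k)$ and $\lambda_2=\min(4M,V\sum_k\gamma_k^2/S_k)$.*

*Proof.* Let $Z_k=\gamma_k(\|\xi_k\|-\mathbb E_k\|\xi_k\|)$, $a=2\sqrt M\gamma_{\max}/3$ and $v_k=\gamma_k^2\min(4M,V/S_k)$. The hypotheses give

$$A_{\gamma,\xi}\le\lambda_1+\sum_kZ_k,\qquad |Z_k|\le3a,\qquad\mathbb E_kZ_k^2\le v_k,\qquad\sum_kv_k\le\lambda_2 .$$

If $\lambda_2=0$, every $Z_k$ vanishes almost surely and we are done. Otherwise put $\ell=\log\frac1\delta$, $y=\sqrt{\lambda_2/(2\ell)}$ and $t=1/(a+y)$. Since $\mathbb E_kZ_k=0$ and $i!\ge2\cdot3^{i-2}$ for $i\ge2$,

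$$\mathbb E_ke^{tZ_k}\le1+\frac{t^2v_k}2\sum_{i\ge0}(ta)^i=1+\frac{tv_k}{2y}\le e^{tv_k/(2y)}.$$

Successive conditioning gives $\mathbb Ee^{t\sum_kZ_k}\le e^{t\lambda_2/(2y)}$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_kZ_k\le\frac{\lambda_2}{2y}+(a+y)\ell=a\ell+\sqrt{2\lambda_2\ell}.\qquad\square$$

For comparison, Theorem 9 of Honorio (2012) asserts

$$A_{\gamma,\xi}\le\lambda_1+\frac{2\sqrt M}{3K}\log\frac1\delta+\sqrt{2\lambda_2\log\frac1\delta+\frac{4M}{9K^2}\log^2\frac1\delta}. \tag{8}$$

For uniform weights, eq. (7) implies eq. (8). For general weights, it implies eq. (8) with $1/K$ replaced by $\gamma_{\max}$. Section 4 shows that eq. (8) is false without such a change.

The correction preserves the sample-size guarantees. Since $\lambda_2\le\gamma_{\max}V\sum_k\gamma_k/S_k$, eq. (7) gives, for fixed $B,V,M,\delta$,

$$A_{\gamma,\xi}=\mathcal O\Big(\gamma_{\max}+\sum_k\gamma_k/S_k\Big).$$

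For both FBS weightings, this tends to zero whenever $S_k\to\infty$, so logarithmic growth suffices. For $r=\frac12$ and $S_k\ge k^{1/2+\epsilon}$ with $\epsilon>0$, it is $\mathcal O(1/\sqrt K)$. The remaining guarantees in Table 2 of Honorio (2012) use uniform weights and are unaffected.

## 4. Counterexamples

The two examples below justify the two places where our statements depart from the printed ones. The proofs above do not depend on them.

**Non-uniform weights.** Let $B=V=1$. Given $S$ samples, let the sampler return the exact gradient with probability $1-1/S$. Otherwise, it shifts one coordinate of the gradient of $\log\mathcal Z$ with respect to $\mathbf b$ by one unit, staying inside $[-1,1]$. Then $\|\xi\|$ is Bernoulli with mean $1/S$, so Assumption 1 and eq. (1) hold.

Take independent calls with $S_1=100$ and $S_k=K^2$ for $k\ge2$. Use the weights of Theorem 4 and $\delta=e^{-5}$. As $K\to\infty$,

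$$\lambda_1/\gamma_1\to0.01,\qquad\lambda_2/\gamma_1^2\to0.01,\qquad1/(K\gamma_1)\to0 .$$

The right-hand side of eq. (8), divided by $\gamma_1$, therefore tends to $0.01+\sqrt{0.1}<1$. But $A_{\gamma,\xi}\ge\gamma_1$ with probability at least $0.01>\delta$. Hence eq. (8) fails for large $K$.

**Regularizers with negative values.** In one dimension, let $\mathcal L=0$ and $\mathcal R(\theta)=|\theta-1|-1$, so that $\mathcal R(0)=0$ and $\theta^*=1$. Take zero errors, $G=D=1$, $r=\frac34$ and $\beta=\frac1{20}$. Then $\theta_{k+1}=\min(1,\theta_k+\eta_{k+1})$ and $\Delta_k=1-\theta_k$.

Since the step sizes are not summable, we can choose $K$ with $\Delta_K=0$. Squaring $\Delta_{k-1}\le\Delta_k+\eta_k$, summing over $k\ge2$, and adding $\eta_1\Delta_1=\beta$ gives

$$\sum_k\eta_k\Delta_k\ge\tfrac12+\beta-\tfrac12\beta^2H_{3/2,K}>\tfrac12+4\beta^2H_{3/2,K},$$

where we used $H_{3/2,K}\le3$. The last expression is the bound that the original robust rate gives for this sum. So $\mathcal R(0)=0$ alone is not enough.

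Our proof still applies to such regularizers if we take any $s_1\in\partial\mathcal R(0)$. This adds $GD/H_{r,K}$ to eq. (5) and $GD/K$ to eq. (6).

**Concluding Remarks.** Lemma 3 holds for arbitrary positive step sizes, and for non-smooth $\mathcal L$ with subgradients in place of gradients. Theorem 4 does not use the Lipschitz constant of the regularizer. As in the original analysis, boundedness of the visited points and the sampler condition remain hypotheses, to be verified in each application.
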